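# A Turnpike Theorem for Bayes-Optimal Ranking and Selection with Independent Normal Beliefs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exact solution of Bellman's equation for ranking and selection with $M\ge3$ alternatives, independent normal priors, and normal noise of common known variance. Fix any truth with distinct components and let the budget $N$ grow. We prove that every optimal policy gives all but $o(N)$ of its first $N/2$ measurements to the best alternative, in probability, and that this alternative's final share lies asymptotically between $1/2$ and $1-1/M$. The optimal policy is therefore not stationary, and its allocation converges to none of the OCBA, Glynn–Juneja and knowledge-gradient allocations. When the gaps between alternatives are sufficiently small relative to the noise, we determine the entire limiting allocation path, and the share is exactly $1/2$.

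## A. Allocation results

Frazier et al. (2009) support the knowledge-gradient (KG) policy by showing that one stationary rule is optimal for a single measurement and convergent for many. Their online supplement leaves unsettled whether the optimal policy is itself stationary. Behind this lies a more basic question: how does the optimal policy spend its budget?

For independent priors and common noise, we establish three facts about large budgets. First, the optimal policy devotes the first half of the budget to the best alternative (Theorem 1). Second, when the gaps are small enough, it devotes the second half to the other alternatives, following an explicit rule (Theorem 2). Third, whatever the gaps, it is not stationary and does not approach the standard target allocations (Corollary 3). Section B develops inequalities for the value function, and Sections C and D prove the two theorems.

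### A.1. Model

There are $M\ge3$ alternatives whose values $\theta_x$ have independent normal priors with positive variances. Measuring $x$ returns $\theta_x$ plus independent $\mathcal N(0,\lambda)$ noise, where $\lambda>0$. After $N$ measurements we select an alternative, and our objective is its expected value. In the proofs we choose units so that $\lambda=1$.

A state $s=(\mu,n)$ lists the posterior means and precisions. We call $n_x$ the *count* of $x$, and write $n_x^0$ for its prior value. Measuring $x$ leads to a random state $s^x$, in which $n_x$ has increased by one and $\mu_x$ by $\tilde\sigma(n_x)Z$. Here $Z$ is standard normal and $\tilde\sigma(n)^2=1/n-1/(n+1)$. With $r$ measurements remaining,
$$V_0(s)=\max_x\mu_x,\qquad Q_r(s,x)=\mathbb E V_{r-1}(s^x),\qquad V_r(s)=\max_xQ_r(s,x).$$
An *optimal policy* always measures a maximizer of $Q_r(s,\cdot)$, with ties broken arbitrarily.

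We write $\mathbb P_\theta$ for probability with the truth fixed. Unadorned $\mathbb P$ and $\mathbb E$ draw the truth from the current posterior.

### A.2. Main results

Fix a prior and a truth with distinct components, labeled so that $\theta_1>\dots>\theta_M$. Put $\Delta_j=\theta_1-\theta_j$, and call $2,\dots,M$ the *rivals*. For each $N$ choose any optimal policy. Let $N\nu_x^N(t)$ be the number of its first $tN$ measurements given to $x$, interpolated linearly in $t\in[0,1]$.

The paths $\nu^N$ are 1-Lipschitz, so their laws under $\mathbb P_\theta$ are tight. A *limit path* is a random path whose law is a subsequential limit of these laws.

**Theorem 1.** *Every limit path $\nu$ has the following properties almost surely.*

*(i) $\nu_1(t)=t$ for $0\le t\le1/2$.*

*(ii) $1/2\le\nu_1(1)\le1-1/M$.*

*(iii) On $(1/2,1)$, the coordinate of a rival increases only when that rival minimizes*
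$$G_j(t):=\Delta_j^2\,\nu_j(t)\,\bigl(\nu_j(t)+1-t\bigr),\qquad j\ge2 .$$

**Theorem 2.** *There is $\delta_0>0$, depending only on $M$ and $\Delta_M/\Delta_2$, such that the following holds if $\Delta_M\le\delta_0\sqrt\lambda$. The paths $\nu^N$ converge uniformly, in $\mathbb P_\theta$-probability, to the unique nonnegative nondecreasing path that satisfies $\sum_x\nu_x(t)=t$, $\nu_1(t)=\min(t,1/2)$ and (iii). For $M\in\{3,4\}$ its final allocation is*
$$\nu_1(1)=\frac12,\qquad \nu_j(1)=\frac12\cdot\frac{1/\Delta_j}{\sum_{i\ge2}1/\Delta_i}\quad(j\ge2).$$

**Corollary 3.** *For all large $N$, no measurement rule is optimal for both budgets $N$ and $2N$. In particular, no stationary policy is optimal for all budgets. Moreover, the final allocation of an optimal policy stays away, in probability, from any allocation giving the best alternative less than $1/2$.*

*Proof.* With budget $2N$, the best alternative's share of the first $N$ measurements tends to 1, by (i). With budget $N$, it is asymptotically at most $1-1/M$, by (ii). The last claim also follows from (ii). □

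We do not determine the exact share for large gaps, and we do not treat correlated priors or unequal noise variances. The results describe exactly optimal policies and do not quantify what other policies lose.

### A.3. Earlier work

The standard target allocations are the OCBA ratios of Chen et al. (2000) and the large-deviations ratios of Glynn and Juneja (2004). Sequential methods have been designed to converge to the latter (Chen and Ryzhov 2019), and Li and Wan (2026) examine the value of such tracking. With common noise, both targets satisfy $\nu_1^2=\sum_{j\ge2}\nu_j^2$, so $\nu_1<1/2$ when $M\ge3$.

Ryzhov (2016) found the limiting KG allocation, in which $\nu_1=\nu_2$ and the rivals receive shares proportional to $1/\Delta_j$. Corollary 3 excludes all three targets. For $M\le4$, however, Theorem 2 recovers the KG ratios among the rivals. The share $1/2$ appears in Russo (2020) as a robust tuning choice for top-two algorithms, whereas here it results from exact optimality.

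Less is known about the optimal policy itself. Frazier et al. (2008) show that KG is optimal for $M=2$. Peng et al. (2018) study the optimal policy's consistency, and Komiyama (2022) shows that its frequentist regret need not decay exponentially. Komiyama et al. (2024) determine the rate of the optimal Bayes regret for Bernoulli rewards. We know of no earlier determination of its sampling proportions for $M\ge3$.

We borrow two familiar ideas. One is interchanging the order of measurements. The other is that a decision depending on one Gaussian linear functional is best served by minimizing that functional's variance (Frazier et al. 2008, Liang et al. 2017).

## B. Marginal benefits of measurement

We begin with inequalities that will let us recognize suboptimal measurements without solving Bellman's equation. Define the total gain, the marginal gain and the loss from measuring $x$ by
$$\Gamma_r=V_r-V_0,\qquad D_r=V_r-V_{r-1},\qquad L_r(s,x)=V_r(s)-Q_r(s,x).$$
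All states below have $n_x\ge n_x^0$ and $n_x+r\le2N$. The letters $c,C$ denote positive constants independent of $N$ and the state.

We may generate each alternative's observations in advance. Its successive means then form a martingale, which we call its *stream*. The streams are independent. Stream $x$ ever rises by $y$ with probability at most $e^{-n_xy^2/2}$, and the same bound holds for falls.

Let $\psi(d,w)=\mathbb E(\sqrt wZ-d)^+$. This function is log-concave in $d$, and $\partial_w\psi=\varphi(d/\sqrt w)/(2\sqrt w)$, where $\varphi$ is the standard normal density. For $d\ge0$, the ratio $\psi/\sqrt w$ is nondecreasing in $w$, and
$$\psi(d,w)\asymp\frac{\sqrt w\,e^{-d^2/2w}}{1+d^2/w}.$$
As $d/\sqrt w\to\infty$,
$$-\partial_d\log\psi\sim d/w,\qquad\partial_w\log\psi\sim d^2/2w^2.\tag{B.1}$$
Finally, put
$$w_{ij}=\max_{b\in\{0,\dots,r\}}\Bigl[\frac1{n_i}-\frac1{n_i+b}+\frac1{n_j}-\frac1{n_j+r-b}\Bigr],\qquad\psi_{ij}=\psi(\mu_i-\mu_j,w_{ij}).$$

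Lemma B.1 compares the full problem with its two-alternative subproblems.

**Lemma B.1.** *Under any policy, the means after $r$ measurements satisfy $\mathbb E(\mu_j^r-\mu_i^r)^+\le\psi_{ij}$. For every $i$,*
$$\max_{j\ne i}\psi_{ij}\le V_r(s)-\mu_i\le\sum_{j\ne i}\psi_{ij}.$$

*Proof.* Let $v_t$ be the sum of $\tilde\sigma^2$ over the measurements of $i$ and $j$ among the first $t$. Then $v_r\le w_{ij}$, and $\psi(\mu_i^t-\mu_j^t,w_{ij}-v_t)$ is a martingale. This gives the first claim and the upper bound. The fixed allocation attaining $w_{ij}$ gives the lower bound. □

Lemma B.2 places a measurement between two random shifts of a mean.

**Lemma B.2.** *$V_r$ is convex in $\mu$ and nonincreasing in $n$. Moreover,*
$$\mathbb EV_r\bigl(\mu+\tilde\sigma(n_x+r)Ze_x,n\bigr)\le Q_{r+1}(s,x)\le\mathbb EV_r\bigl(\mu+\tilde\sigma(n_x)Ze_x,n\bigr).$$

*Proof.* A policy and selection rule that act on the increments of the means have value affine in $\mu$, which gives convexity. An increment can be split, by auxiliary randomization, into two independent normal parts, one of which is ignored. This gives monotonicity in $n$, and hence the upper bound.

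For the lower bound, measure $x$ and split its increment into independent parts with variances $\tilde\sigma(n_x+r)^2$ and $\tilde\sigma(n_x+i-1)^2-\tilde\sigma(n_x+i)^2$, $1\le i\le r$. Use the first part as the shift. Add the $i$th remaining part to the $i$th subsequent increment of $x$. This simulates the problem with counts $n$, and any unused parts have conditional mean zero. □

Proposition B.3 bounds the marginal gain from both sides. Let $O_i$ be the event that the infimum of stream $i$ is at most the supremum of some other stream.

**Proposition B.3.** *(i) $D_r(s)\ge c\,\Gamma_r(s)/N^2$ for $r\ge1$.*

*(ii) Fix $\delta>0$. If $r\ge\delta N$ and $N$ is large, then $D_r(s)\le CN^{-7/5}\,\mathbb P(O_i)+e^{-cN^{1/5}}$ for every $i$.*

*Proof.* Follow an optimal policy with $r$ measurements, and let $\hat x$ be its selection. At step $t$ it measures $x_t$ and obtains an increment $Y_t$ with standard deviation $\sigma_t$. Put
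$$f_t(y)=V_{r-t-1}(\mu^t+ye_{x_t},\,n^t+e_{x_t}),\qquad g_t=\mathbb E_t\bigl[Y_t\mathbf 1_{\{\hat x=x_t\}}\bigr].$$
By the affine representation above, the conditional probability of selecting $x_t$ is a subgradient of $f_t$ at $Y_t$. Thus the convex function $\sigma\mapsto\mathbb Ef_t(\sigma Z)$ has derivative $g_t/\sigma_t\ge0$ at $\sigma_t$. Also $V_r=\mathbb E\mu_{\hat x}+\sum_t\mathbb Eg_t$, so $\Gamma_r\le\sum_t\mathbb Eg_t$.

(i) Let $\sigma=\tilde\sigma(2N)$. By Lemma B.2, an extra measurement of $x_t$ just after step $t$ gains at least
$$\bigl(\sqrt{\sigma_t^2+\sigma^2}-\sigma_t\bigr)g_t/\sigma_t\ge\sigma^2g_t/(3\sigma_t^2).$$
We have $\sum_t\sigma_t^2\le v:=\sum_x1/n_x^0$. Using one independent uniform variable, we may therefore insert the extra measurement at step $t$ with probability $\sigma_t^2/v$. This gives $D_{r+1}\ge\sigma^2\Gamma_r/(3v)$. The claim follows because $\Gamma_{r+1}=\Gamma_r+D_{r+1}$.

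(ii) Along the policy, $V_{r-t}(s_t)$ is a martingale and $V_{r-t-1}(s_t)$ is a supermartingale. Hence $D_{r-t}(s_t)$ is a submartingale. By Lemma B.2,
$$D_{r-t}(s_t)\le\mathbb Ef_t(\sigma_tZ)-f_t(0)\le g_t.$$
At least $r/3$ steps measure an alternative whose count is already at least $r/2M$. Let $X_x$ be the sum of the increments of $x$ over the first $\lceil r/3\rceil$ such steps. Optional stopping gives
$$(r/3)D_r\le\mathbb EX_{\hat x}=\mathbb E[X_{\hat x}-X_i].$$
Each $X_x$ has conditionally normal increments of total variance at most $2M/r$. Truncating at $N^{-2/5}$ and using $\{\hat x\ne i\}\subseteq O_i$ proves (ii). □

Lemma B.4 penalizes measuring an alternative that is irrelevant or already heavily measured.

**Lemma B.4.** *(i) For $i\ne k$, $L_r(s,k)\ge D_r(s)-\psi_{ik}$.*

*(ii) Let $J$ be a set of alternatives not containing $k$, and suppose that $\bar p:=\sum_{j\notin J\cup\{k\}}(n_j+r)/n_k\le1$. Then*
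$$L_r(s,k)\ge(1-\bar p)D_r(s)-\sum_{j\in J}\psi_{kj}.$$

*Proof.* (i) Forbidding the selection of $k$ costs at most $\psi_{ik}$, by Lemma B.1. Measurements of $k$ are then useless, by independence. Thus $Q_r(s,k)\le V_{r-1}(s)+\psi_{ik}$.

(ii) Deleting $J$ likewise costs at most $\sum_J\psi_{kj}$. Mark the reduced problem by primes. Adding a common constant to all means adds that constant to the value. In expectation, therefore, shifting $\mu_k$ by $\tilde\sigma(n_k)Z$ is equivalent to shifting every other mean by $-\tilde\sigma(n_k)Z$.

Put $p_j=(n_j+r)/n_k$, so that $\tilde\sigma(n_k)/p_j\le\tilde\sigma(n_j+r-1)$. Convexity and both bounds of Lemma B.2 give
$$Q_r'(s,k)\le(1-\bar p)V'_{r-1}(s)+\sum_jp_jQ'_r(s,j)\le(1-\bar p)V_{r-1}(s)+\bar p\,V_r(s).\qquad□$$

Since $D_r>0$, taking $J$ empty yields a rule valid for every budget:
$$\text{if }n_k>\textstyle\sum_{j\ne k}(n_j+r),\text{ then measuring }k\text{ is not optimal.}\tag{B.2}$$

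## C. The first half of the budget

In this section we prove Theorem 1. The reason behind it is that every likely way of overturning the current selection involves the best alternative. Its measurements will be needed whichever rival turns out to matter, so taking them early costs almost nothing. They also help to reveal which rival matters. Measuring the wrong rival, in contrast, wastes a measurement.

We first show, in Proposition C.3, that the best alternative receives a positive fraction of the measurements from the outset. We then compare measurements when counts are proportional to $N$.

### C.1. The initial measurements

Call a state *regular* if $|\mu_x-\theta_x|\le Bn_x^{-9/20}$ for all $x$. By the law of the iterated logarithm, all visited states are regular with $\mathbb P_\theta$-probability tending to 1 as $B\to\infty$, uniformly in $N$ and the policy. We therefore fix $B$ and disregard paths that visit an irregular state. Constants may now depend on $B$ and $\theta$.

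Let $g=\min_{i\ne j}|\theta_i-\theta_j|$ and $m=\min_xn_x$. There are constants $B_1$ and $n_0$ such that regular states have $|\mu_x|\le B_1$, and have $|\mu_x-\theta_x|\le g/4$ whenever $n_x\ge n_0$.

**Lemma C.1.** *In a regular state with $r\ge m$, measuring $k$ is not optimal if $\min(n_i,n_k)\ge C_0(m+\log N)$ for some $i<k$, where $C_0$ is a constant.*

*Proof.* Any pair containing the least-measured alternative has $w\ge1/(2m)$, so $\Gamma_r\ge e^{-Cm}$ by Lemma B.1. Also $\psi_{ik}\le e^{-c\min(n_i,n_k)}$. Apply Proposition B.3(i) and Lemma B.4(i). □

The next lemma treats the harder situation in which the better alternatives have barely been measured. Put
$$\ell=(\log N)^{3/2},\qquad h=\lceil(\log N)^5\rceil,\qquad K=\lceil N^{4/5}\rceil,\qquad\zeta=1/\log N.$$
Call a quantity *negligible* if it is $O(\exp(-(\log N)^{5/3}))$.

**Lemma C.2.** *Fix $\eta\in(0,1)$ and $\varepsilon_N\to0$, and let $N$ be large. Suppose a rival $k$ is optimal in a regular state with $r\ge N/2$ and $n_k\ge\eta N$. Suppose also that $n_1$ and at least one other count are at most $\varepsilon_NN$. Then $m\le\ell$, and an optimal policy gives all of its next $K$ measurements to $k$ with $\mathbb P_\theta$-probability at most $CN^{-1/20}$.*

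*Proof.* Let $a$ be an alternative with $n_a<n_0$ if one exists, and otherwise let $a=1$. Put $n_*=\min_{j\ne a}n_j=o(N)$. By Lemma C.1, both $n_a$ and every $n_i$ with $i<k$ are at most $C(n_*+\log N)$.

*Case 1: $n_*>\ell$.* We show that $L_r(s,k)>0$, a contradiction. Since measurements commute,
$$L_r(s,k)\ge\mathbb EL_{r-1}(s^a,k)-\mathbb EL_{r-1}(s^k,a).\tag{C.1}$$

To bound the loss from measuring $a$ in any state, measure it, store the result, and simulate an optimal policy. If that policy never asks for $a$, omit its last measurement. The loss is thus at most the expected gain of that last measurement, on the event that $a$ is never requested. The argument of Lemma B.1 gives
$$\mathbb EL_{r-1}(s^k,a)\le\sum_{j\ne a}\psi(\mu_a-\mu_j,1/n_j).\tag{C.2}$$

Let $y=\mu_a$ if $n_a\ge n_0$, and $y=B_1+1$ otherwise. Then $d_j:=y-\mu_j\asymp1$ for $j\ne a$, and
$$I:=\min_{j\ne a}n_jd_j^2/2\asymp n_*.$$

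If $n_a<n_0$, the left side of (C.2) is also at most $Ce^{-2I}$. Indeed, while all means lie in a fixed interval $[-B_2,B_2]$, the one-step gain from $a$ is bounded below, whereas all other one-step gains are at most $\tilde\sigma(n_*)\to0$. So $a$ can go unrequested only if another stream leaves this interval. For a large constant $B_2$, that has probability at most $Ce^{-2I}$.

Now iterate (C.1) along $\lceil C_1n_*\rceil$ measurements of $a$, using $L\ge0$ as soon as a new mean lies outside $[y-\tau,y+\tau]$. For fixed $\tau>0$, all new means lie inside with probability bounded below. For small $\tau$, the subtracted terms total at most $CNe^{-(1-C\tau)I}$.

Consider the final state on a path that stays inside. We have $\psi_{ak}\le e^{-2I}$ if $C_1$ is large. For the $j$ attaining $I$,
$$w_{aj}\ge1/n_j+1/n_a-C/N\ge(1+\kappa)/n_j,$$
where $\kappa>0$ does not depend on $\tau$. Lemmas B.1 and B.4(i) and Proposition B.3(i) show that the loss from measuring $k$ there is at least
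$$N^{-C}e^{-(1+C\tau)I/(1+\kappa)}-e^{-2I}.$$
For small $\tau$ this dominates the subtracted terms, because $I/\log N\to\infty$. Thus $L_r(s,k)>0$.

*Case 2: $n_*\le\ell$.* Call the alternatives other than $a$ and $k$ *third* alternatives. Any third alternative with count above $C\ell$ has mean at most $\mu_k-g/2$. Put $b=\max_{j\ne a}\mu_j$ and
$$I=\min_{j\text{ third}}\ \min_{z\ge b}\ \tfrac12\bigl[n_a((\mu_a-z)^+)^2+n_j(z-\mu_j)^2\bigr]\le C\ell .$$
A minimizer $(j,z)$ has $n_j\le C\ell$ and $z\le\max(b,\mu_a)$.

Let $q$ be the $\mathbb P$-probability that the optimal policy $\pi$ gives its next $K$ measurements to $k$, and let $\delta=\eta/6M$. Define a policy $\pi'$ as follows. It stores $h$ measurements of $a$ and then simulates $\pi$, answering requests for $a$ from the store while it lasts. If the store is not empty when $\pi$ has $\lfloor\delta N\rfloor$ measurements left, $\pi'$ discards it and continues optimally with $\lfloor\delta N\rfloor-h$ measurements. We bound the loss of $\pi'$ from above and then from below.

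Except on an event of negligible probability, stream $k$ stays within $\zeta$ of $\mu_k$ and all streams stay in $[-N^{1/4},N^{1/4}]$. Assume this, and let $Y$ be the supremum of the third streams. We claim that the store is emptied in time if $Y<\mu_k-2\zeta$.

Suppose it is not. Then $n_a\le2h$ and $\Gamma\ge e^{-N^{3/5}}$ until the deadline. A third alternative with count at least $\delta N/2M$ has $\psi_{kj}\le e^{-c\zeta^2N}$, so it is not measured, by Lemma B.4(i). Taking these alternatives as $J$ in Lemma B.4(ii), we have $\bar p\le1/2$ once at most $2\delta N$ measurements remain, so $k$ is not measured either. The remaining alternatives can absorb only $h+\delta N/2+M$ measurements, which is too few to reach the deadline. This proves the claim.

By Proposition B.3(ii), the loss of $\pi'$ is at most
$$ChN^{-7/5}\,\mathbb P(O_a,\ Y\ge\mu_k-2\zeta)$$
plus a negligible term. Let $X$ be the infimum of stream $a$. On the displayed event, outside the negligible one, $Y\ge\max(b,X)-3\zeta$. Round $\max(b,X)$ up to a grid of mesh $\zeta$, which has $O(\log N)$ relevant points $z'$. For each $z'$ and each third alternative $i$, independence of the streams bounds the corresponding probability by
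$$\exp\Bigl(-\tfrac12n_a((\mu_a-z')^+)^2-\tfrac12n_i((z'-4\zeta-\mu_i)^+)^2\Bigr).$$
This is at most $N^{o(1)}e^{-I}$ if $n_i\le(\log N)^{7/4}$, and is negligible otherwise. So the loss of $\pi'$ is at most $N^{-7/5+o(1)}e^{-I}$.

Next let $s'$ be the state after the stored measurements. The event $\{\mu_a'\in[z+\zeta,z+2\zeta]\}$ has probability at least $N^{-o(1)}e^{-n_a((\mu_a-z)^+)^2/2}$. On it, $a$ has the largest mean, $\psi_{ak}\le e^{-\zeta^2h/4}$ is negligible, and
$$\Gamma_{r'}(s')\ge N^{-o(1)}e^{-n_j(z-\mu_j)^2/2}\qquad(r'\ge N/4).$$
The run on $k$ is independent of the other streams. Hence the conditional value of $\pi'$ is at most
$$qV_{r-h-K}(s')+(1-q)V_{r-h}(s')+\psi_{ak},$$
while $V_{r-h}(s')$ is attainable. By Proposition B.3(i), the loss of $\pi'$ is at least $qKN^{-2-o(1)}e^{-I}$ minus a negligible term.

Comparing the two bounds gives $q\le N^{-1/5+o(1)}$. Finally, by regularity, the laws of $K$ observations of $k$ under $\mathbb P$ and $\mathbb P_\theta$ differ in total variation by at most $C\sqrt K\,n_k^{-9/20}\le CN^{-1/20}$. □

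**Proposition C.3.** *Every limit path has $\nu_1(t)>0$ for all $t>0$, almost surely.*

*Proof.* It suffices to prove the following for each rival $k$, each $\eta>0$ and each sequence $\varepsilon_N\to0$. With probability tending to one, $n_k$ does not reach $2\eta N$ by time $N/2$ while $n_1\le\varepsilon_NN$.

First let $k\ge3$, and consider the period in which $n_k$ goes from $\eta N$ to $2\eta N$. Whenever $k$ is measured in this period, Lemma C.1 gives $n_2=o(N)$. Lemma C.2 thus applies and gives $m\le\ell$.

By Lemma C.1 again, each $i<k$ has count at most $C\ell$ throughout the period, and each $i>k$ is measured only while its count is at most $C\ell$. The measurements of $k$ therefore form at most $C\ell$ runs, one of which has length at least $K$. Each run starts at a stopping time, so this has probability at most $C\ell N^{-1/20}\to0$.

For $k=2$, the result for $k=3$ supplies $n_3=o(N)$ with probability tending to one, and the same argument applies. □

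### C.2. Proportional counts

Consider a point $\nu\in\mathbb R_+^M$ with $\rho:=1-\sum_x\nu_x>0$, and put $S=\sum_{j\ge2}\nu_j$. Say that $x$ is *excluded* at $\nu$ if it is eventually not optimal along every sequence of regular states with $n/N\to\nu$ and $r/N\to\rho$. For large $N$ it is then not optimal throughout a neighborhood of $\nu$. Consequently, a limit path almost surely keeps $\nu_x$ constant on every time interval on which $x$ is excluded.

Write $\psi_j=\psi_{1j}$, $w_j=w_{1j}$, $d_j=\mu_1-\mu_j$ and $\Psi=\sum_{j\ge2}\psi_j$. When all coordinates of $\nu$ are positive, put $W_j=\lim Nw_j$ and $H_j=\Delta_j^2/2W_j$. Then $\psi_j=e^{-NH_j+o(N)}$.

**Lemma C.4.** *Suppose $\nu_1>0$.*

*(i) If some rival has $\nu_j=0$, then every rival with $\nu_k>0$ is excluded.*

*(ii) If all coordinates are positive, then every rival that does not minimize $H$ is excluded.*

*(iii) If, in addition, $\nu_1<\nu_j+\rho$ for all rivals and $H$ has at least two minimizers, then all rivals are excluded.*

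*Proof.* Part (i) follows from Lemma C.1. Part (ii) follows from Lemmas B.1 and B.4(i) and Proposition B.3(i).

For (iii), the allocation attaining each $w_j$ gives alternative 1 at least $\delta N$ measurements, for some $\delta>0$. Take $\lfloor\delta N\rfloor$ of these first, and let $\psi_j'$ be the new values. Then $\mathbb E\psi_j'=\psi_j$.

Write the change in $\mu_1$ as $-\sqrt vZ$, where $v\asymp1/N$, and put $\xi_j=d_j/w_j\sim2NH_j/\Delta_j$. The inequality $x^+\le e^{\xi_jx}$ gives
$$\psi_j'\le\exp\bigl(-d_j^2/2w_j+\xi_j\sqrt vZ-\xi_j^2v/2\bigr),$$
and so
$$\mathbb E\sqrt{\psi_i'\psi_j'}\le\exp\bigl(-N(H_i+H_j)/2-(\xi_i-\xi_j)^2v/8+o(N)\bigr).$$
For $i\ne j$, either one of them fails to minimize $H$, or $|\xi_i-\xi_j|\asymp N$ because $\Delta_i\ne\Delta_j$. In both cases the right side is at most $e^{-cN}\Psi$. Hence
$$V_r-\mu_1\ge\mathbb E\max_j\psi_j'\ge\Psi-\sum_{i<j}\mathbb E\sqrt{\psi'_i\psi_j'}\ge(1-Ce^{-cN})\Psi.$$

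On the other hand, measuring a rival $k$ lowers $w_j$ by at least $c/N^2$ for each rival $j\ne k$. Choose such a $j$ that minimizes $H$. Lemma B.1 gives
$$Q_r(s,k)-\mu_1\le\Psi-c\psi_j/N\le(1-e^{-o(N)})\Psi.\qquad□$$

Lemma C.4 says that, early on, a rival can be measured only while it is strictly the most threatening. The proof of Theorem 1 shows that the rivals cannot all leave zero under this restriction.

*Proof of Theorem 1.* By Proposition C.3 and Lemma C.4(i), all rival coordinates are positive whenever $S(t)>0$. Let $t_0=\sup\{t:S(t)=0\}$, and suppose $t_0<1/2$. On $(t_0,1/2)$ we have $\rho>\nu_x$ for all $x$, so
$$W_j=\frac1{\nu_1}+\frac1{\nu_j}-\frac4{1-S+\nu_j}.$$

Let $k(t)$ be the largest index maximizing $W_j/\Delta_j^2$. It is locally constant where the maximizer is unique. Near a tie, Lemma C.4(iii) shows that only $\nu_1$ moves, so all $W_j$ decrease at the same rate. Among the tied ratios, the one with the largest index therefore decreases most slowly.

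Thus $k(t)$ is locally nondecreasing everywhere, and hence nondecreasing. It is then constant on some interval $(t_0,t_1)$. On that interval Lemma C.4 excludes every other rival, whose coordinates must remain zero. Since $M\ge3$, this is a contradiction, and (i) follows.

Part (i) gives the lower bound in (ii). If $\nu_1>1-1/M$, then $\nu_1>S+(M-1)\rho$, and (B.2) excludes alternative 1. This gives the upper bound.

For $t>1/2$ we have $\nu_1\ge\nu_j+\rho$. At positive coordinates this gives $W_j=\rho/(\nu_j(\nu_j+\rho))$ and $H_j=G_j/2\rho$. Parts (i) and (ii) of Lemma C.4 now give (iii). □

## D. The second half of the budget

In this section we prove Theorem 2. Beyond the share $1/2$, measuring alternative 1 is inefficient in every two-alternative subproblem. Precisely, if $n_1\ge(1/2+\eta)N$, then $w_j=1/n_j-1/(n_j+r)$ and
$$w_j(r)-w_j(r-1)-\tilde\sigma(n_1)^2\ge c/N^2.\tag{D.1}$$
Such a measurement might still be worthwhile as a way of learning which rival matters. We will show that, for small gaps, measuring the rivals provides this information more cheaply.

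Lemma D.1 shows that the rivals begin to be measured at time $1/2$. Lemma D.2 reduces the choice of measurement to a problem free of $N$, and Lemma D.3 makes the comparison in that problem. For a vector $y\ge0$ indexed by the rivals, put $|y|=\sum_jy_j$ and $\Phi(y)=\sum_{i<j}\sqrt{y_iy_j}$. Note that $\max_jy_j\ge|y|-\Phi(y)$.

### D.1. The switch to the rivals

**Lemma D.1.** *Every limit path has $S(t)>0$ for all $t>1/2$, almost surely.*

*Proof.* Otherwise there are $\eta>0$ and $\varepsilon_N\to0$ for which, along a subsequence and with probability bounded below, the policy visits $\eta N$ consecutive regular states satisfying
$$n_1\ge(1/2+\eta)N,\qquad r\ge N/4,\qquad n_j\le\varepsilon_NN\quad(j\ge2).$$
We bound the runs on alternative 1 in such states.

*Case 1: $m\le\ell$.* Let $q$ be the $\mathbb P$-probability of a run of length $K$. Let $j$ attain
$$I=\min_{j\ge2}n_j((\mu_1-\mu_j)^+)^2/2\le C\ell.$$
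As in Lemma C.2, store $h$ measurements, now of every rival, and simulate the optimal policy. When it has $\lfloor N/8\rfloor$ measurements left, continue optimally with $Mh$ fewer.

Stream 1 moves by more than $\zeta$ with negligible probability, so $\mathbb P(O_1)\le N^{o(1)}e^{-I}$. By Proposition B.3(ii), the modified policy loses at most $N^{-7/5+o(1)}e^{-I}$.

With probability at least $N^{-o(1)}e^{-I}$, the stored measurements leave $|d_j|\le h^{-1/2}$ and $d_i\ge g/4$ for all other rivals. On this event the other $\psi_i$ are negligible and $w_j\asymp1/h$, so $\partial_w\psi\ge c$ near $(d_j,w_j)$.

A run moves $d_j$ by more than $h^{-1/2}$ with negligible probability. By (D.1) and the martingale in Lemma B.1, the modified policy's conditional value falls short of the attainable $\mu_1+\psi_j$ by at least $cqK/N^2$, up to a negligible term.

Thus $q\le N^{-1/5+o(1)}$, and the corresponding $\mathbb P_\theta$-probability is at most $CN^{-1/20}$. By Lemma C.1 there are at most $C\ell$ runs while $m\le\ell$. With probability tending to one, this case therefore lasts only $o(N)$ steps.

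*Case 2: $m>\ell$.* Put $\kappa=m/N$. We first show that
$$V_r-\mu_1\ge(1-C\kappa^2)\Psi.\tag{D.2}$$
Since $\Psi\ge e^{-Cm}$, rivals whose counts exceed a large constant multiple of $m$ contribute $o(\kappa^2\Psi)$, and we discard them. For $T=\lceil(\log N)^{5/4}\rceil$ steps, measure the remaining rival $j$ with the largest $\psi_j$. Then commit to the best pair.

Some $d_j$ moves by $g/4$ during these steps with probability at most $Ce^{-cm^2/T}$. By Cauchy–Schwarz and $m/T\to\infty$, stopping at that time costs $o(\kappa^2\Psi)$.

Until then, (B.1) shows that a step lowers each $\psi_i$, $i\ne j$, by a fraction at most $C\kappa^2$. It multiplies $\psi_j$ by a variable of mean one that is at most $1/2$ with probability bounded below. Thus the expected decrease in $\sum_i\psi_i$ is at most $C\kappa^2\Phi(\psi)$, while $\mathbb E\Phi(\psi)$ contracts by a factor $1-c$. Summing this geometric series, and using $T/\log N\to\infty$, proves (D.2).

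Now let $q$ be the probability of a run of fixed length $k_0$ on alternative 1. By (D.1), (B.1) and Lemma B.1,
$$V_r-\mu_1\le\bigl(1-c(q-o(1))k_0\kappa^2\bigr)\Psi.$$
For a large constant $k_0$, this and (D.2) give $q\le1/3$. The corresponding $\mathbb P_\theta$-probability is at most $1/2$. Each block of $k_0$ steps therefore contains a rival measurement with conditional probability at least $1/2$. With probability tending to one, the rivals receive $cN$ measurements, a contradiction. □

### D.2. The local problem

Fix a point with positive coordinates, $\nu_1>1/2$ and $\rho>0$. For each rival put
$$A_j=\frac{\Delta_j(\nu_j+\rho)}\rho,\qquad\gamma_j=\frac{\Delta_j\nu_j}\rho,\qquad p_j=\frac{\nu_j}{\nu_1},\qquad\alpha_j=p_jA_j.$$
Let $\bar p=\sum_jp_j$ and $\bar p_k=\bar p-p_k$. Since $\nu_1>S+\rho$,
$$1-\bar p\ge\rho,\qquad\alpha_k/\gamma_k=(\nu_k+\rho)/\nu_1\le1-\bar p_k.\tag{D.3}$$

Define random diagonal maps as follows. The map $T_1$ multiplies each $y_k$ by $e^{\alpha_kZ-\gamma_k^2/2}$. For a rival $j$, the map $T_j$ multiplies $y_j$ by $e^{A_jZ-A_j^2/2}$ and each other $y_k$ by $e^{-\gamma_k^2/2}$.

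Let $U_t^+$ and $U_t^-$ be the results of applying $F\mapsto\max_x\mathbb EF(T_x\,\cdot)$, $t$ times, to $|y|$ and to $\max_jy_j$ respectively. All multipliers have mean at most one, so $U_t^+$ decreases to a limit $U$. In each map at most one multiplier has mean one. By Cauchy–Schwarz, each map therefore contracts $\mathbb E\Phi$, and $U_t^-\to U$ as well.

The function $U$ is a maximum of linear forms with coefficients in $[0,1]$. It satisfies $U(y)\ge\max_jy_j$ and $U(y)\ge\mathbb EU(T_xy)$ for all $x$.

**Lemma D.2.** *If $\mathbb EU(T_1y)<U(y)$ whenever $|y|=1$, then alternative 1 is excluded at $\nu$.*

*Proof.* Along any sequence of regular states approaching $\nu$, pass to a subsequence with $\psi/\Psi\to y$. By (B.1), after a fixed list of $t$ measurements, the ratio of each new $\psi_j$ to its old value converges to the product of the corresponding multipliers.

Log-concavity bounds these ratios by $\exp(C\sum_{i\le t}|Z_i|)$, so they converge in $L^1$. There are finitely many lists, so the convergence is uniform over adaptive policies. Lemma B.1 now gives
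$$\liminf\frac{V_r-\mu_1}\Psi\ge U_t^-(y),\qquad\limsup\frac{Q_r(s,1)-\mu_1}\Psi\le\mathbb EU_t^+(T_1y).$$
Let $t\to\infty$. □

**Lemma D.3.** *Put $R=(\Delta_M/\Delta_2)^2$. Suppose that $\nu_1\le1-1/M$ and that $\nu_k\le R\nu_j$ for all rivals $j,k$. There is $\delta_0=\delta_0(M,R)>0$ such that the hypothesis of Lemma D.2 holds whenever $\Delta_M\le\delta_0$.*

*Proof.* Constants in this proof depend only on $M$ and $R$. Let $A=\max_jA_j$, and suppose that $\mathbb EU(T_1y)=U(y)$ for some $|y|=1$. Let $u(z)\in[0,1]^{M-1}$ be a maximizing linear form at $T_1y$ when $Z=z$. Then
$$U(y)=\sum_ky_k\,\mathbb E\bigl[u_k(Z)e^{\alpha_kZ-\gamma_k^2/2}\bigr].\tag{D.4}$$
When $A$ and $z$ are bounded, $U\ge\max$ gives $y\cdot u(z)\ge c$. We contradict (D.4) by applying $T_j$ with probability $p_j$ and doing nothing otherwise.

*Case 1: $\rho\le\rho_0$, for a small constant $\rho_0$.* Here $S\ge1/2M$, so $p_k\in[c,1-c]$ and $\gamma_k\asymp A_k\asymp A$. Also $A_k^2-\gamma_k^2\le C\rho A^2$. By (D.3) and (D.4), $1/M\le U(y)\le e^{-cA^2}$, so $A\le C$.

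Use $u(Z)$ to bound each term on the right of
$$U(y)\ge(1-\bar p)U(y)+\sum_jp_j\,\mathbb EU(T_jy),\tag{D.5}$$
and subtract (D.4). This gives $0\ge\sum_ky_k\mathbb E[u_k\chi_k]$, where
$$e^{\gamma_k^2/2}\chi_k(z)\ge\bigl[1-p_k+p_ke^{A_kz}-e^{p_kA_kz}\bigr]-C\rho A^2e^{A_kz}.$$
The bracket is nonnegative by convexity, and is at least $cA^2$ for $1\le z\le2$. Hence $0\ge cA^2-C\rho_0A^2$, which is false for small $\rho_0$. Fix such a $\rho_0$.

*Case 2: $\rho>\rho_0$.* Now $A_k\asymp A\le\delta_0/\rho_0$, which we may take small. Also $\gamma_k\asymp\bar pA$ and $\bar p_k\asymp\bar p$.

We first show that $u$ is close to one on average when $\bar p$ is small. For any vector $y'$, apply $T_j$ at its largest coordinate. The expected decrease in $|y'|$ is at most $C\bar p^2A^2\sum_{k\ne j}y'_k$. The expected decrease in $\Phi(y')$ is at least $cA^2\sum_{k\ne j}y'_k$. By induction on $t$,
$$U_t^+(y')\ge|y'|-C\bar p^2\Phi(y').$$
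Taking the limit and setting $y'=T_1y$ gives
$$\sum_ky_k(1-u_k(z))\le C\bar p^2e^{|z|}.\tag{D.6}$$

Put $b_j^\pm=(\alpha_j\pm A_j)/2$ and $l_j^\pm(z)=\exp(b_j^\pm z-(b_j^\pm)^2/2)$. Bounding $U(T_jy)$ by the linear form $u(Z+b_j^-)$ gives
$$\mathbb EU(T_jy)\ge y_j\,\mathbb E[l_j^+u_j]+\sum_{k\ne j}y_ke^{-\gamma_k^2/2}\,\mathbb E[l_j^-u_k].$$

The function $f=1-\sum_jp_jl_j^-$ has mean $1-\bar p$. By (D.3), it is negative only where $|z|\ge c/A$. Since $0\le U(y)-y\cdot u(z)\le C\bar p^2e^{|z|}$ by (D.6),
$$(1-\bar p)U(y)\ge\mathbb E[f\,y\cdot u]-C\bar p^3A^3.$$
Substituting these bounds into (D.5) and subtracting (D.4) yields
$$C\bar p^3A^3\ge\sum_ky_k\,\mathbb E[u_k\chi_k],\tag{D.7}$$
where now
$$\chi_k=1-(1-e^{-\gamma_k^2/2})\sum_{j\ne k}p_jl_j^-+p_k(l_k^+-l_k^-)-e^{\alpha_kz-\gamma_k^2/2}.$$

By (D.3), for small $A$,
$$\begin{aligned}\mathbb E\chi_k&=1-e^{-(\gamma_k^2-\alpha_k^2)/2}-\bar p_k(1-e^{-\gamma_k^2/2})\\&\ge\tfrac12\gamma_k^2\bar p_k(1-\bar p_k)-C\gamma_k^4\bar p_k^2\ \ge\ c\bar p^3A^2.\end{aligned}$$
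Moreover, both $p_k(l_k^+-l_k^-)$ and $e^{\alpha_kz-\alpha_k^2/2}-1$ equal
$$\alpha_kz+\alpha_k^2(z^2-1)/2+O(\bar pA^3e^{|z|}).$$
It follows that $|\chi_k-\mathbb E\chi_k|\le C\bar pA^3e^{|z|}$. Now write
$$\mathbb E[u_k\chi_k]=\mathbb Eu_k\,\mathbb E\chi_k+\mathbb E\bigl[(u_k-1)(\chi_k-\mathbb E\chi_k)\bigr]$$
and use (D.6). The right side of (D.7) is at least $c\bar p^3A^2-C\bar p^3A^3$. For small $\delta_0$ this is a contradiction. □

### D.3. Convergence of the allocation

The three lemmas stop the best alternative at the share $1/2$. It remains to show that rule (iii) determines the rest of the path.

*Proof of Theorem 2.* Take a limit path. For $t>1/2$, all of its coordinates are positive, by Lemmas D.1 and C.4(i). Theorem 1(ii) gives $\nu_1\le1-1/M$. Theorem 1(iii) gives $\nu_k\le R\nu_j$ for all rivals, because a rival violating this inequality has $G_k>G_j$ and cannot grow. Lemmas D.2 and D.3 therefore exclude alternative 1 whenever $\nu_1>1/2$ and $t<1$. Hence $\nu_1(t)=\min(t,1/2)$.

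For uniqueness, let $\nu$ and $\nu'$ both have the stated properties, and let $J(t)=\{j:\nu_j>\nu_j'\}$. Suppose some $j\in J$ is growing under $\nu$. Then every rival $k\notin J$ satisfies
$$G_k'\ge G_k\ge G_j>G_j'.$$
Under $\nu'$, all effort therefore goes to $J$. Thus $\sum_j(\nu_j-\nu_j')^+$ has nonpositive derivative almost everywhere, and $\nu=\nu'$. Every limit path equals this one deterministic path, which proves convergence in probability.

Finally, let $M\le4$. For $t>1/2$, define the rival coordinates by requiring $S=t-1/2$ and a common value $G$ of the $G_j$. Differentiation gives
$$\dot\nu_j=\frac{\nu_j\bigl(1+(\nu_j+\rho)\dot G/G\bigr)}{2\nu_j+\rho}.$$
If one derivative were negative, then $\dot G<0$ and each of the other derivatives would be less than $1/2$. There are at most two others, so the derivatives could not sum to one. This path is thus nondecreasing and must be the limit. At $t=1$, equality of the $G_j$ gives $\nu_j\propto1/\Delta_j$. □
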